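\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ob}[1]{\overline{\overline{#1}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Attainable orders of convergence for simultaneous distributed-boundary parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation, with zero boundary and initial temperatures, in a smooth bounded domain of $\R^n$, $n\ge2$, with connected boundary. The controls are the internal energy and the heat flux on a portion $\Gamma_2$ of the boundary. Tarzia, Bollo and Gariboldi showed that the optimal controls converge when the heat transfer coefficient $\alpha$ on the remaining portion $\Gamma_1$ tends to infinity. We determine how fast this can happen, taking the largest $L^2$ error over targets of unit norm. For every measurable partition whose limit problem is not a pure Dirichlet problem, the error is at least $c(\log\alpha)^{3/2}/\alpha$ for all large $\alpha$. Conversely, let $\rho$ be any function above this threshold that decreases to zero, with $\alpha\rho(\alpha)$ nondecreasing. Then $\rho$ is the exact order of the error for some open set $\Gamma_1$, and the limit solution can be taken independent of $\rho$. Finally, for the distributed optimal control problem we prove the same classification with threshold $(\log\alpha)/\alpha$.
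\end{abstract}

\textbf{2020 Mathematics Subject Classification:} Primary: 49J20; Secondary: 35K05, 35B25, 35J25.

\textbf{Keywords:} Optimal control, Mixed boundary conditions, Heat transfer coefficient, Order of convergence, Lower bounds.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is connected and of class $C^\infty$, with outer normal $\nu$. By a \emph{partition} we mean a splitting of $\Gamma$ into two disjoint measurable sets $\Gamma_1,\Gamma_2$ of positive surface measure. No regularity of these sets is assumed. Given $T>0$ and $\alpha\ge1$, the systems $S$ and $S_\alpha$ of \cite{TBG}, with zero boundary and initial temperatures, are
\begin{align}
&\dot u-\Delta u=g, && u|_{\Gamma_1}=0, && -\partial_\nu u|_{\Gamma_2}=q, && u(0)=0,\label{S}\\
&\dot u-\Delta u=g, && -\partial_\nu u|_{\Gamma_1}=\alpha u, && -\partial_\nu u|_{\Gamma_2}=q, && u(0)=0.\label{Sa}
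\end{align}
Other temperatures are discussed in Remark \ref{data}. We write $L^2(X)$ for $L^2(0,T;X)$ and put
\[
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad \cH=L^2(H),\quad \cQ=L^2(Q),
\]
\[
V=H^1(\Omega),\qquad V_0=\{v\in V: v=0\text{ a.e. on }\Gamma_1\},
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv .
\]
The solution $u_{gq}\in L^2(V_0)$ of \eqref{S} is defined by $u(0)=0$ and
\[
\langle\dot u,v\rangle+a(u,v)=(g,v)_H-(q,v)_Q\qquad\forall v\in V_0 .
\]
The solution $u_{\alpha gq}$ of \eqref{Sa} is defined with $V,a_\alpha$ in place of $V_0,a$. For a target $z_d\in\cH$ and constants $M_1,M_2>0$, problem $P$ is the minimization over $\cH\times\cQ$ of
\[
J(g,q)=\frac12\|u_{gq}-z_d\|_{\cH}^2+\frac{M_1}2\|g\|_{\cH}^2+\frac{M_2}2\|q\|_{\cQ}^2 ,
\]
and problem $P_\alpha$ is the same with $u_{\alpha gq}$. Let $(\ob g,\ob q)$ and $(\ob g_\alpha,\ob q_\alpha)$ be the minimizers. We study
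\[
\cE(\alpha;z_d)=\|(\ob g_\alpha,\ob q_\alpha)-(\ob g,\ob q)\|_{\cH\times\cQ},\qquad
\cE^*(\alpha)=\sup_{\|z_d\|_{\cH}\le1}\cE(\alpha;z_d).
\]
The letters $c,C$ denote positive constants independent of $\alpha$. They may depend on the partition. We write $f\asymp h$ if $ch\le f\le Ch$ for all large $\alpha$. We use three definitions.
\begin{itemize}
\item A partition is \emph{genuinely mixed} if $V_0\ne H^1_0(\Omega)$. This holds, for example, whenever $\Gamma_2$ has an interior point.
\item A \emph{regular order} is a nonincreasing function $\rho:[1,\infty)\to(0,\infty)$ that tends to zero and for which $\alpha\rho(\alpha)$ is nondecreasing.
\item A target is \emph{admissible} if it is bounded, nonzero, and not exceeded by the optimal state of $P$, that is, $u_{\ob g\,\ob q}\le z_d$. Such targets always exist, and $z_d=1$ is admissible for all partitions if $T$ is small or $M_1,M_2$ are large (Remark \ref{targets}).
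\end{itemize}

In \cite{TBG}, Tarzia, Bollo and Gariboldi proved that $\cE(\alpha;z_d)\to0$, without a rate. Their result followed those of \cite{MT} for distributed parabolic controls and of \cite{GT} for simultaneous elliptic controls. In \cite{BGT}, the order $1/\alpha$ was computed for elliptic problems with constant controls in a rectangle, an annulus and a spherical shell. None of these domains has a smooth connected boundary. The order $1/\alpha$ is also the fastest one allowed by the abstract theory of large coupling limits \cite{BD,BB}, and it is the order for eigenvalues when the Robin condition holds on all of $\Gamma$ \cite{Og}.

The closest work on mixed conditions is that of Costabel and Dauge \cite{CD}; see also \cite{GL}. They expand the stationary solution in a smooth plane domain with isolated junction points, and find terms of order $(\log\alpha)/\alpha$. In that geometry their expansion suggests the order $(\log\alpha)^{3/2}/\alpha$ in $L^2(\Gamma)$. In \cite{GM}, starting from the asymptotics for a disk, it is argued that a term $(\log\alpha)/\alpha$ is to be expected in the reactive capacitance of any flat patch. An arbitrary partition has no singular expansion to work with, and we know of no earlier description of the orders that can occur.

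Our main result is Theorem \ref{main}. It states that
\[
\cE(\alpha;z_d)\ge c\,\frac{(\log\alpha)^{3/2}}{\alpha}\qquad\text{for all large }\alpha,
\]
for every genuinely mixed partition and every admissible target. It also states that every regular order above this threshold is the exact order of $\cE^*$ for some genuinely mixed partition. So no such partition, however finely designed, has a better order than a smooth cap, and the theorem of \cite{TBG} has no rate valid for all open sets $\Gamma_1$.

In Section 2 we estimate the error of the controls from both sides by stationary quantities. In Section 3 we prove the lower bounds. The idea is that the Robin solution dominates an average of translates of the limit solution, taken with a Cauchy-type distribution whose first moment diverges logarithmically. In Section 4 we construct partitions with a prescribed order. In Section 5 we prove the main theorem and compare it with the distributed problem of \cite{MT}.

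\section{Estimations of the Optimal Controls by a Stationary Problem}

Let $Y=H\times L^2(\Gamma)$. A source $F=(f,\eta)\in Y$ acts on $V$ by $\langle F,v\rangle=\int_\Omega fv+\int_\Gamma\eta v$. A function $f$ on $\Omega$, when used as a source, stands for $(f,0)$. For $F\in V'$ we define $GF\in V_0$ and $G_\alpha F\in V$ by
\[
a(GF,v)=\langle F,v\rangle\quad\forall v\in V_0,\qquad a_\alpha(G_\alpha F,v)=\langle F,v\rangle\quad\forall v\in V .
\]
For $F\in L^2(V')$, let $\cG F$ and $\cG_\alpha F$ solve the corresponding parabolic equalities with zero initial value. Their adjoints $\cG^*,\cG^*_\alpha$ solve the backward equalities with zero final value. Since $a_\alpha\ge a_1$ and $a_1$ is coercive, the operators $G_\alpha:V'\to V$ and $\cG_\alpha,\cG_\alpha^*:L^2(V')\to L^2(V)$ are bounded uniformly in $\alpha$. We put
\[
D_\alpha=G_\alpha-G,\qquad \cD_\alpha=\cG_\alpha-\cG,\qquad \langle\psi_F,v\rangle=\langle F,v\rangle-a(GF,v)\quad(v\in V),
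\]
\[
\kappa_\alpha=\sup\{\langle F,D_\alpha f\rangle:\|F\|_Y\le1,\ \|f\|_H\le1\},\qquad \kappa^0_\alpha=\|D_\alpha\|_{H\to H}.
\]
The flux $\psi_F$ vanishes on $V_0\supset H_0^1(\Omega)$, so it is an element of $H^{-1/2}(\Gamma)$. For the source $f=1$ we write
\[
y=G1,\quad y_\alpha=G_\alpha1,\quad \psi=\psi_{(1,0)},\quad w_\alpha=y_\alpha-y,\quad \delta_\alpha=\int_\Omega w_\alpha .
\]
Let $y_D\in H^1_0(\Omega)$ solve $-\Delta y_D=1$. By Hopf's lemma, the smooth function $\psi_D=-\partial_\nu y_D$ has a positive minimum $c_0$ on $\Gamma$. Finally, define $\Pi:V\to V$ by $\Pi v-v\in V_0$ and $a(\Pi v,\phi)=0$ for all $\phi\in V_0$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[i)] If $v\ge0$ on $\Gamma_1$, then $\Pi v\ge0$. Moreover $D_\alpha=\Pi G_\alpha$ and $\langle\psi,v\rangle=\int_\Omega\Pi v$, and
\begin{equation}\label{ident}
a_\alpha(D_\alpha F,v)=\langle\psi_F,v\rangle,\qquad \langle F',D_\alpha F\rangle=a_\alpha(D_\alpha F',D_\alpha F).
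\end{equation}
In particular $\psi\ge0$ and $\delta_\alpha=a_\alpha(w_\alpha,w_\alpha)$.
\item[ii)] The operators $G,G_\alpha,D_\alpha$ on $Y$, and $\cG,\cG_\alpha,\cD_\alpha$ on $L^2(Y)$, preserve positivity. If $F\ge0$ does not depend on time, then $\cG_\alpha F\le G_\alpha F$ and $\cD_\alpha F\le D_\alpha F$. The same holds for the backward operators. Also $y_D\le y\le y_\alpha\le y_1\le C$.
\item[iii)] We have $\delta_\alpha\asymp\int_\Gamma w_\alpha\asymp(y_D,w_\alpha)_H$, $\ D_\alpha(1,1)\le Cw_\alpha$ and $\|w_\alpha\|_{L^2(\Gamma_1)}\le C\delta_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows by testing with $(\Pi v)^-\in V_0$. The first identity in \eqref{ident} holds because $GF=0$ on $\Gamma_1$. It shows that $a(D_\alpha F,\cdot)$ vanishes on $V_0$, which gives $D_\alpha=\Pi G_\alpha$ and the second identity. Lastly, $\langle\psi,v\rangle=\langle\psi,\Pi v\rangle=\int_\Omega\Pi v$.

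(ii) Let $A_D,A,A_\alpha,A_0$ be the operators in $H$ of the forms $(a,H^1_0(\Omega))$, $(a,V_0)$, $(a_\alpha,V)$, $(a,V)$. Testing the resolvent equations with positive parts orders the resolvents. Hence, on nonnegative functions,
\begin{equation}\label{dom}
0\le e^{-tA_D}\le e^{-tA}\le e^{-tA_\alpha}\le e^{-tA_1}\le e^{-tA_0};
\end{equation}
see \cite[Chapter 2]{Ou}. For sources in $H$ or $\cH$, the claims on the operators follow from Duhamel's formula and from $G=\int_0^\infty e^{-tA}dt$, $G_\alpha=\int_0^\infty e^{-tA_\alpha}dt$. A nonnegative boundary source is a limit, in $V'$ or $L^2(V')$, of nonnegative sources spread over thin layers, so the claims extend to it. The order of $y_D,y,y_\alpha,y_1$ follows from \eqref{dom}. Finally, $y_1\le1+e^{-A_0}y_1$, which is bounded.

(iii) Let $f=1$ or $f=y_D$. By Green's formula and Hopf's lemma, $(f,h)_H=-\int_\Gamma h\,\partial_\nu A_D^{-1}f$ is comparable to $\int_\Gamma h$ for all nonnegative harmonic $h\in V$. This gives the first claim. It also gives, for $0\le f\in H$,
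\[
(f,D_\alpha(1,1))_H=\int_\Omega D_\alpha f+\int_\Gamma D_\alpha f\le C\int_\Omega D_\alpha f=C(f,w_\alpha)_H,
\]
which is the second. Taking $v=1$ in \eqref{ident} yields $|\Omega|=\alpha\int_{\Gamma_1}w_\alpha\le C\alpha\delta_\alpha$. Therefore $\|w_\alpha\|^2_{L^2(\Gamma_1)}\le\delta_\alpha/\alpha\le C\delta_\alpha^2$.
\end{proof}

Let $Z=\cD_\alpha1$, so that $Z(t)=\int_0^t(e^{-sA_\alpha}-e^{-sA})1\,ds$. This function increases with $t$. By symmetry of the semigroups,
\begin{equation}\label{sym}
\int_\Omega(\cD_\alpha f)(t)=(f,Z(t))_H\qquad\text{for time-independent }f\in H .
\end{equation}

\begin{lemma}\label{time}
Let $0<s<T/2$.
\begin{enumerate}
\item[i)] Suppose that $0\le\phi\in\cH$ does not vanish identically on $\Omega\times(2s,T)$. Then $\cG^*\phi\ge c\,y_D$ for $t\le s$, and
\[
\int_0^s\!\!\int_\Omega\cD_\alpha F\le C(\phi,\cD_\alpha F)_{\cH}\qquad\text{for all }0\le F\in L^2(Y).
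\]
\item[ii)] We have $\delta_\alpha\le C\int_\Omega Z(s)$ and $\|w_\alpha\|_H+\|w_\alpha\|_Q\le C(\|Z(s)\|_H+\|Z(s)\|_Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta_\phi$ solve $-\dot\zeta-\Delta\zeta=\phi$, with $\zeta=0$ on $\Gamma$ and $\zeta(T)=0$. The function $W=\cD_\alpha F\ge0$ solves the homogeneous heat equation and $W(0)=0$. Hence
\[
(\phi,W)_{\cH}=\int_0^T\!\!\int_\Gamma(-\partial_\nu\zeta_\phi)W .
\]
By positivity we may assume that $\phi=0$ for $t<2s$. The strong maximum principle and the parabolic Hopf lemma then give $-\partial_\nu\zeta_\phi\ge c$ and $\zeta_\phi\ge c\,y_D$ for $t\le s$. Also $\cG^*\phi\ge\zeta_\phi$ by \eqref{dom}. For $\phi'=\one_{\{t<s\}}$ we have $0\le\zeta_{\phi'}\le y_D\one_{\{t<s\}}$, so $-\partial_\nu\zeta_{\phi'}\le\psi_D\one_{\{t<s\}}$. Comparing the identities for $\phi$ and $\phi'$ proves (i).

(ii) We have $w_\alpha=Z(t)+(e^{-tA_\alpha}-e^{-tA})y+e^{-tA_\alpha}w_\alpha$. Averaging over $(s/2,s)$ and using $y\le C$, we get
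\begin{equation}\label{renew}
0\le w_\alpha\le CZ(s)+\Theta w_\alpha,\qquad \Theta=\frac2s\int_{s/2}^se^{-tA_\alpha}\,dt .
\end{equation}
Uniformly in $\alpha$, $\|\Theta\|_{H\to H}\le1-c$ and $\|\Theta\|_{H\to V}\le C$. Taking norms in \eqref{renew}, first in $H$ and then in $Q$, gives the second estimate.

Let $m=\|y_1\|_{L^\infty}$. From $\frac d{dt}e^{-tA_1}y_1=-e^{-tA_1}1\le-m^{-1}e^{-tA_1}y_1$ and \eqref{dom} we obtain $\Theta y_1\le e^{-s/(2m)}y_1$. Multiplying \eqref{renew} by $y_1$ and integrating gives $(y_1,w_\alpha)_H\le C\int_\Omega Z(s)$. Since $y_1\ge y_D$, the first estimate follows from Lemma \ref{basic}(iii).
\end{proof}

Let $u,u_\alpha$ be the optimal states and $-\omega,-\omega_\alpha$ the adjoint states. Put $r=z_d-u$ and $Bv=(v/M_1,\one_{\Gamma_2}v/M_2)\in Y$. The optimality conditions \cite[Sections 2 and 3]{TBG} read
\begin{equation}\label{opt}
(\ob g,-\ob q)=B\omega,\qquad u=\cG B\omega,\qquad \omega=\cG^*(z_d-u),
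\end{equation}
where $\ob q$ is extended by zero. The same holds for $P_\alpha$, with $\cG_\alpha$.

\begin{proposition}\label{reduction}
For every partition and all large $\alpha$:
\begin{enumerate}
\item[i)] $\cE^*(\alpha)\le C\kappa_\alpha$.
\item[ii)] If $z_d$ is admissible, then $\cE(\alpha;z_d)\ge c\,(\delta_\alpha+\|w_\alpha\|_{L^2(\Gamma)})$, where $c$ may depend on $z_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $e=\omega_\alpha-\omega$, $U=\cD_\alpha B\omega$ and $[v]^2=\int_0^T\langle Bv,v\rangle\,dt$. Then $\cE=\cE(\alpha;z_d)$ is comparable to $[e]$, and \eqref{opt} gives
\begin{equation}\label{err}
u_\alpha-u=U+\cG_\alpha Be,\qquad e+\cG_\alpha^*\cG_\alpha Be=\cD_\alpha^*r-\cG_\alpha^*U .
\end{equation}

\textbf{Step 1.} Pairing the second equality with $Be$ gives $[e]\le[\cD^*_\alpha r]+C\|U\|_{\cH}$. Since $\|r\|_{\cH}+\|B\omega\|_{L^2(Y)}\le C\|z_d\|_{\cH}$, part (i) follows by duality from
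\begin{equation}\label{schur}
|(\cD_\alpha F,\phi)_{\cH}|\le\kappa_\alpha\|F\|_{L^2(Y)}\|\phi\|_{\cH}.
\end{equation}
This is a known property of positive convolutions (compare \cite{We}), and we include a proof. It suffices to take $F,\phi\ge0$ piecewise constant in time. Put $F_0=(\int_0^TF^2dt)^{1/2}$, componentwise, define $\phi_0$ in the same way, and let $0/0=0$. Positivity gives $(\cD_\alpha F)^2\le\cD_\alpha(F^2/F_0)\,\cD_\alpha F_0$ pointwise. Hence
\[
(\cD_\alpha F,\phi)_{\cH}^2\le(\cD_\alpha(F^2/F_0),\phi_0)_{\cH}\,(\cD_\alpha F_0,\phi^2/\phi_0)_{\cH}.
\]
Since $\cD_\alpha^*\phi_0\le D_\alpha\phi_0$ and $\cD_\alpha F_0\le D_\alpha F_0$, each factor is at most $\langle F_0,D_\alpha\phi_0\rangle$. This proves \eqref{schur}.

\textbf{Step 2.} Let $z_d$ be admissible. Then $r\ge0$, and \eqref{opt} gives $\omega,u\ge0$ and $r\ne0$. Thus $r\le z_d$ is bounded, and so is $\omega$. Fix $s$ such that $r$ does not vanish identically for $t>2s$.

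By Lemma \ref{time}(i), $\omega\ge c\,y_D$ for $t\le s$, so $U\ge c\,\cD_\alpha y_D$ for $t\le s$. We apply \eqref{sym}, then Lemma \ref{time}(i) with $s/4$ and $\phi=y_D\one_{\{t<s\}}$, and then Lemma \ref{time}(ii) with $s/8$:
\[
\int_0^s\!\!\int_\Omega U\ge c\int_0^s(y_D,Z(t))_H\,dt\ge c\int_0^{s/4}\!\!\!\int_\Omega Z\ge c\,\delta_\alpha .
\]
Now fix a nonzero $0\le\phi\in C_c^\infty(\Omega\times(2s,T))$. In the sense of distributions, $u_\alpha-u=\dot e+\Delta e$. By Lemma \ref{time}(i) and \eqref{err},
\begin{equation}\label{deltaE}
\delta_\alpha\le C(\phi,U)_{\cH}=C(-\dot\phi+\Delta\phi,e)_{\cH}-C(\phi,\cG_\alpha Be)_{\cH}\le C\cE .
\end{equation}

\textbf{Step 3.} For time-independent $f\ge0$, Lemma \ref{time}(i) and \eqref{sym} give $(r,\cD_\alpha f)_{\cH}\ge c(f,Z(s/2))_H$. Hence $\int_0^T\cD^*_\alpha r\,dt\ge cZ(s/2)$ in $\Omega$, and therefore also on $\Gamma$. By Lemma \ref{time}(ii) and \eqref{err},
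\begin{equation}\label{absorb}
\|w_\alpha\|_H+\|w_\alpha\|_Q\le C[\cD_\alpha^*r]\le C\cE+C[\cG^*_\alpha U].
\end{equation}
Since $\omega$ is bounded, Lemma \ref{basic} gives $0\le U\le CD_\alpha(1,1)\le Cw_\alpha$, and then $0\le\cG_\alpha^*U\le CG_\alpha w_\alpha$. So, for every $\varepsilon>0$,
\[
[\cG_\alpha^*U]\le C\|w_\alpha\|_{V'}\le\varepsilon\|w_\alpha\|_H+C_\varepsilon\delta_\alpha .
\]
The last inequality holds because a sequence that is bounded in $H$ and tends to zero in $L^1(\Omega)$ tends to zero in $V'$, by compactness. We absorb the term with $\varepsilon$ in \eqref{absorb}. Then (ii) follows from \eqref{deltaE} and $\|w_\alpha\|_{L^2(\Gamma_1)}\le C\delta_\alpha$.
\end{proof}

\begin{remark}\label{targets}
By \eqref{opt}, $r$ is the unique solution of $r+\mathcal Kr=z_d$, where $\mathcal K=\cG B\cG^*$. Let $h\ge0$ be smooth, with $\partial_\nu h=1$ and $\Delta h=|\Gamma|/|\Omega|$. Comparison with the Neumann problem gives $\cG1\le T$, $\cG^*1\le T$ and $\cG(0,1)\le h+T\Delta h$. Thus $\mathcal K$ preserves positivity, and its norm on $L^\infty$ is at most
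\[
k_0=T^2/M_1+C_\Omega T(1+T)/M_2 ,
\]
where $C_\Omega$ depends only on $\Omega$. Consequently $z_d=r+\mathcal Kr$ is admissible for every bounded nonzero $r\ge0$. If $k_0<1$, then $z_d=1$ is admissible for every partition, because in that case $r=\sum_{j\ge0}\mathcal K^{2j}(1-\mathcal K1)\ge0$.
\end{remark}

\section{Lower Bounds for an Arbitrary Genuinely Mixed Partition}

Let $\mu_k^2$ be the eigenvalues of $1-\Delta_\Gamma$, and let $\hat v_k$ be the coefficients of a function $v$ on $\Gamma$ in an orthonormal eigenbasis. We use the norm $\|v\|_s^2=\sum\mu_k^{2s}\hat v_k^2$ on $H^s(\Gamma)$ and the $K$-functional
\begin{equation}\label{K}
K(t,v)^2=\inf_\phi\left(\|v-\phi\|_{1/2}^2+t^2\|\phi\|_{3/2}^2\right)=\sum_k\frac{t^2\mu_k^3}{1+t^2\mu_k^2}\,\hat v_k^2 .
\end{equation}
For $v\in V$, these refer to the trace. The Dirichlet-to-Neumann operator $\Lambda$ of $\Omega$ is elliptic of order one. Thus $\|\Lambda v\|_{s-1}\le C\|v\|_s$ for $\frac12\le s\le1$, and $\|v\|_1\le C(\|\Lambda v\|_0+\|v\|_0)$.

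Let $\mathsf d$ be the distance to $\Gamma$. Extend $\nu$ smoothly to $\overline\Omega$, with $\nu=-\nabla\mathsf d$ near $\Gamma$. For $\xi\in\R^n$, the field $X_\xi=\xi-(\xi\cdot\nu)\nu$ is tangent to $\Gamma$. We also write $X_\xi$ for differentiation along it. Its flow at time one is a diffeomorphism $\Phi_\xi$ of $\overline\Omega$, with inverse $\Phi_{-\xi}$. Put $\tau_\xi v=v\circ\Phi_\xi$. From $\tau_\xi v-v=\int_0^1\tau_{t\xi}X_\xi v\,dt$ and interpolation we obtain, for $|\xi|\le1$,
\begin{equation}\label{T1}
\|\tau_\xi v-v\|_s\le C|\xi|^t\|v\|_{s+t}\qquad(|s|\le2,\ 0\le t\le1),
\end{equation}
\begin{equation}\label{T2}
\|\tau_\xi v-v-X_\xi v\|_{-1}\le C|\xi|^{3/2}\|v\|_{1/2}.
\end{equation}
For $x\in\Gamma$, the differential at $0$ of the map
\begin{equation}\label{chart}
\xi\longmapsto(\Phi_\xi(x),\xi\cdot\nu(x))\in\Gamma\times\R
\end{equation}
is an isometry. We fix $r_0\le1$ such that this map is a diffeomorphism on $|\xi|<r_0$, with bounds uniform in $x$.

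\begin{lemma}\label{cauchy}
For every partition and all large $\alpha$, we have, in $\Omega$ and on $\Gamma$,
\[
w_\alpha\ge\frac c\alpha\int_{1/\alpha<|\xi|<r_0}\Pi\tau_\xi y\,\frac{d\xi}{|\xi|^{n+1}} .
\]
\end{lemma}

\begin{proof}
For $x\in\Gamma$ put
\[
k(x)=\frac1\alpha\int_\Gamma\frac{y(x')\,d\gamma(x')}{(\alpha^{-1}+|x-x'|)^n}.
\]
The Poisson kernel of a bounded $C^2$ domain is at least $c\,\mathsf d(x)|x-x'|^{-n}$ \cite{Kr}, and $y_\alpha$ dominates the harmonic extension of $y|_\Gamma$. Hence there is $c_1>0$ such that, for each $x_0\in\Gamma$,
\[
y_\alpha(x)\ge c_1k(x_0)\quad\text{if }\mathsf d(x)=1/\alpha\text{ and }\alpha^2|x-x_0|^2\le n+4 .
\]
In the layer $\{\mathsf d<1/\alpha\}$ consider
\[
h=1+2\alpha\mathsf d+(n+1)\alpha^2\mathsf d^2-\alpha^2|x-x_0|^2 .
\]
For large $\alpha$ we have $\Delta h=2\alpha^2+O(\alpha)\ge0$. On $\Gamma$,
\[
\partial_\nu h+\alpha h=-\alpha|\nu+\alpha(x-x_0)|^2\le0 .
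\]
On the other hand, $y_\alpha$ is superharmonic and $\partial_\nu y_\alpha+\alpha y_\alpha=\alpha\one_{\Gamma_2}y_\alpha\ge0$ in the weak sense.

On $\{\mathsf d=1/\alpha\}$ we have $h=n+4-\alpha^2|x-x_0|^2$, so the function $c_1k(x_0)h/(n+4)-y_\alpha$ is nonpositive there. Testing with its positive part shows that it is nonpositive in the whole layer. On $\Gamma\cap\{|x-x_0|\le1/(2\alpha)\}$ we have $h\ge3/4$ and $k\le Ck(x_0)$. Therefore $y_\alpha\ge ck$ a.e. on $\Gamma$.

By the change of variables \eqref{chart},
\[
\int_{1/\alpha<|\xi|<r_0}\frac{\tau_\xi y(x)\,d\xi}{|\xi|^{n+1}}\le C\int_\Gamma\int_\R\frac{y(x')\,ds\,d\gamma(x')}{(\alpha^{-1}+|x-x'|+|s|)^{n+1}}\le C\alpha k(x)\le C\alpha y_\alpha(x)
\]
for a.e. $x\in\Gamma$. We apply $\Pi$ and use Lemma \ref{basic}(i).
\end{proof}

The next lemma replaces the singular expansion at the interface. Put
\[
d_\xi=\tau_\xi y-y,\qquad m(\xi)=\langle\psi,\tau_\xi y\rangle=\int_\Omega\Pi\tau_\xi y\ge0 ,
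\]
and let $d\theta$ be the uniform probability measure on the unit sphere of $\R^n$.

\begin{lemma}\label{transl}
\begin{enumerate}
\item[i)] For $|\xi|<r_0$ there is $\ell_\xi\in V'$ with $\|\ell_\xi\|_{V'}\le C|\xi|$ and $\Pi\tau_\xi y\ge(d_\xi-G\ell_\xi)^+$.
\item[ii)] If the partition is genuinely mixed, there is $r_1\in(0,r_0)$ such that
\[
\int m(t\theta)\,d\theta\ge ct\quad\text{and}\quad K(t,y)^2\ge ct\qquad\text{for }0<t\le r_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j_\xi=\det D\Phi_\xi$ and $\mathsf M_\xi=j_\xi(D\Phi_\xi)^{-1}(D\Phi_\xi)^{-T}$, and define
\[
\langle\ell_\xi,\phi\rangle=\int_\Omega(I-\mathsf M_\xi)\nabla\tau_\xi y\cdot\nabla\phi+\int_\Omega(j_\xi-1)\phi .
\]
Then $\|\ell_\xi\|_{V'}\le C|\xi|$. A change of variables in $\langle\psi,\tau_{-\xi}\phi\rangle$ gives
\begin{equation}\label{deq}
a(d_\xi,\phi)=\langle\ell_\xi,\phi\rangle+\langle\psi,\phi-\tau_{-\xi}\phi\rangle\qquad\forall\phi\in V .
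\end{equation}
The function $v=d_\xi-G\ell_\xi-\Pi\tau_\xi y$ belongs to $V_0$. By \eqref{deq}, $a(v,v^+)=-\langle\psi,\tau_{-\xi}v^+\rangle\le0$, so $v\le0$. Since also $\Pi\tau_\xi y\ge0$, (i) follows.

(ii) The coefficients $\mathsf M_\xi,j_\xi$ are smooth in $(x,\xi)$, and $\tau_\xi y\to y$ in $V$ as $\xi\to0$. Hence $\ell_\xi=\ell'_\xi+o(|\xi|)$ in $V'$, with $\ell'_\xi$ linear in $\xi$. Thus
\[
d_\xi-G\ell_\xi=\sigma_\xi+o(|\xi|)\ \text{ in }H,\qquad \sigma_\xi=X_\xi y-G\ell'_\xi .
\]
By (i), $m(\xi)+m(-\xi)\ge\|\sigma_\xi\|_{L^1(\Omega)}-o(|\xi|)$. This proves the first inequality, provided that the linear map $\xi\mapsto\sigma_\xi$ is not zero.

Suppose that it is zero. Then $X_\xi y\in V$ for all $\xi$. Near $\Gamma$ these fields span the tangent spaces of the level sets of $\mathsf d$, and the equation $\Delta y=-1$ supplies the remaining second derivative. So $y\in H^2(\Omega)$ and $\psi=-\partial_\nu y\in H^{1/2}(\Gamma)$. We have $\psi\ge0$ and
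\begin{equation}\label{compl}
\int_\Gamma\psi|v|=0\qquad\forall v\in V_0 .
\end{equation}
In particular $\psi=0$ a.e. on $\Gamma\cap\{y>0\}$. On almost every normal segment, $y-y_D$ is a nonnegative function of class $C^1$ up to the boundary. Hence $\psi\ge\psi_D\ge c_0$ a.e. on $\Gamma\cap\{y=0\}$.

It follows that the indicator $\chi$ of $\Gamma\cap\{y=0\}$ equals $\min(1,\psi/c_0)$, which is in $H^{1/2}(\Gamma)$. As $\chi$ takes only the values $0$ and $1$, this means
\[
\int_\Gamma\int_\Gamma\frac{|\chi(x)-\chi(x')|}{|x-x'|^{n}}<\infty .
\]
A measurable function on a connected open subset of $\R^{n-1}$ for which this integral is finite is constant \cite{Br}. We apply this in charts. Since $\Gamma$ is connected and $\chi=1$ on $\Gamma_1$, we get $\chi=1$, so $\psi\ge c_0$ on $\Gamma$. Then \eqref{compl} gives $V_0=H^1_0(\Omega)$, a contradiction.

For the second inequality, note that $a(d_\xi,\phi)=\langle\ell_\xi,\phi\rangle$ for $\phi\in H_0^1(\Omega)$. The estimate for the Dirichlet problem and \eqref{T1} give
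\[
\|d_\xi\|_V\le C(\|d_\xi\|_{1/2}+|\xi|)\le C(K(|\xi|,y)+|\xi|).
\]
Taking $\phi=d_\xi$ in \eqref{deq}, we find
\[
m(\xi)+m(-\xi)=a(d_\xi,d_\xi)-\langle\ell_\xi,d_\xi\rangle\le C\left(K(|\xi|,y)^2+|\xi|^2\right).
\]
We average over $|\xi|=t$ and decrease $r_1$ if necessary.
\end{proof}

\begin{theorem}\label{lower}
For every genuinely mixed partition and all large $\alpha$,
\[
\delta_\alpha\ge c\,\frac{\log\alpha}\alpha,\qquad \|w_\alpha\|_{L^2(\Gamma)}\ge c\,\frac{(\log\alpha)^{3/2}}\alpha .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We integrate Lemma \ref{cauchy} over $\Omega$ and use Lemma \ref{transl}(ii). This gives $\delta_\alpha\ge c\alpha^{-1}\int_{1/\alpha}^{r_1}dt/t$, which is the first estimate. Since $\|w_\alpha\|_0\ge c\delta_\alpha$, the second estimate needs proof only for those $\alpha$ for which
\begin{equation}\label{small}
\alpha\delta_\alpha\le\alpha^{1/8}.
\end{equation}

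\textbf{Step 2.} Let $L=\alpha^{1/4}$, let $v$ be the projection of $y|_\Gamma$ onto the modes with $\mu_k\le L$, and let $N=\|\nabla_\Gamma v\|_{L^2(\Gamma)}$. We claim that
\begin{equation}\label{N}
N^2\ge c\log\alpha .
\end{equation}
Since $y_\alpha-y_D$ is harmonic, $\Lambda y_\alpha=\psi_D-\alpha\one_{\Gamma_1}w_\alpha$. Together with $\delta_\alpha=a_\alpha(w_\alpha,w_\alpha)$, this gives $\|y_\alpha\|_1^2\le C(1+\alpha\delta_\alpha)$ and $\|w_\alpha\|_{1/2}^2\le C\delta_\alpha$. Writing $y=y_\alpha-w_\alpha$ and using \eqref{small}, we get
\[
\|y-v\|_{1/2}^2\le2L^{-1}\|y_\alpha\|_1^2+2\|w_\alpha\|^2_{1/2}\le C\alpha^{-1/8}.
\]
By \eqref{K}, $K(t,y)^2\le K(t,v)^2+\|y-v\|_{1/2}^2$ and $\int_0^\infty K(t,v)^2t^{-2}dt=\frac\pi2\|v\|_1^2$. So Lemma \ref{transl}(ii) yields
\[
c\log\alpha\le\int_{\alpha^{-1/8}}^{r_1}K(t,y)^2\frac{dt}{t^2}\le\frac\pi2\|v\|_1^2+C .
\]
As $\|v\|_0\le\|y\|_0$, this proves \eqref{N}, and also $\|v\|_1\le CN$.

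\textbf{Step 3.} For a unit vector $\theta$ put $\phi_\theta=(X_\theta v)^+$. Then
\[
0\le\phi_\theta\le|\nabla_\Gamma v|,\qquad \|\phi_\theta\|_1\le C\|v\|_2\le CLN .
\]
For $t\le L^{-2}$, Lemma \ref{transl}(i) and \eqref{T2} give
\begin{align*}
\int_\Gamma(\Pi\tau_{t\theta}y)\,|\nabla_\Gamma v|&\ge\int_\Gamma(d_{t\theta}-G\ell_{t\theta})\phi_\theta\\
&\ge t\langle X_\theta y,\phi_\theta\rangle-Ct^{3/2}LN-CtN\ \ge\ t\left(\langle X_\theta y,\phi_\theta\rangle-CN\right).
\end{align*}
Here $X_\theta y\in H^{-1/2}(\Gamma)$ is the derivative of the trace. We have $\phi_\theta-\phi_{-\theta}=X_\theta v$, and $X_\theta=\theta\cdot\nabla_\Gamma$ on $\Gamma$. Therefore
\[
\int\langle X_\theta y,\phi_\theta\rangle\,d\theta=\frac12\int\langle X_\theta y,X_\theta v\rangle\,d\theta=\frac1{2n}\langle\nabla_\Gamma y,\nabla_\Gamma v\rangle=\frac{N^2}{2n}.
\]
We multiply Lemma \ref{cauchy} by $|\nabla_\Gamma v|$ and integrate over $\Gamma$. The integrand is nonnegative, so we may keep only $|\xi|\le L^{-2}=\alpha^{-1/2}$. We obtain
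\[
N\|w_\alpha\|_0\ge\frac c\alpha\left(\frac{N^2}{2n}-CN\right)\int_{1/\alpha}^{\alpha^{-1/2}}\frac{dt}t .
\]
The second estimate now follows from \eqref{N}.
\end{proof}

\section{Partitions with a Prescribed Order}

Choose a regular value $c_*$ of $x_n|_\Gamma$ strictly between its minimum and its maximum. We call $\Gamma\cap\{x_n>c_*\}$ \emph{the cap}. We first estimate $D_\alpha$ when $\Gamma_1$ is the cap or all of $\Gamma$; the stationary operators and \eqref{ident} also make sense in the latter case. We then perforate these two sets. For the cap we use the method of one-sided translations of Savar\'e \cite{Sa}.

\begin{lemma}\label{cap}
Let $F=(f,\eta)\in Y$ and let $\alpha$ be large.
\begin{enumerate}
\item[i)] If $\Gamma_1=\Gamma$, then $\kappa_\alpha\le C/\alpha$ and $\alpha\|G_\alpha F\|_0\le C\|F\|_Y$.
\item[ii)] If $\Gamma_1$ is the cap, then $\kappa_\alpha^0\le C(\log\alpha)/\alpha$ and $\kappa_\alpha\le C(\log\alpha)^{3/2}/\alpha$.
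\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=GF$. By Green's formula,
\begin{equation}\label{flux}
\psi_F=\eta-\partial_\nu A_D^{-1}f-\Lambda v .
\end{equation}

(i) Here $v=0$ on $\Gamma$, so $\|\psi_F\|_0\le C\|F\|_Y$. The first identity in \eqref{ident} gives $a_\alpha(D_\alpha F,D_\alpha F)\le C\alpha^{-1}\|F\|_Y^2$. The claims follow from the second identity and from $G_\alpha F=D_\alpha F$ on $\Gamma$.

(ii) If $\xi$ lies in a small ball $B_*$ around the $n$-th coordinate vector, then $X_\xi x_n>0$ on the edge of the cap. Hence $\Phi_{h\xi}(\Gamma_1)\subset\Gamma_1$ and $\tau_{h\xi}V_0\subset V_0$ for $h>0$. Let $R_h$ be the average of $\tau_{h\xi}$ with respect to a smooth probability density supported in $B_*$.

For $h\le h_0$ small, the change of variables \eqref{chart} shows that $R_h$ has a smooth kernel on $\Gamma\times\Gamma$. The kernel is supported in $|x-x'|\le Ch$, and its $j$-th derivatives are $O(h^{1-n-j})$. So $\|R_h\phi\|_2\le Ch^{-2}\|\phi\|_0$. Since $R_h$ is uniformly bounded on $L^2(\Gamma)$ and on $H^2(\Gamma)$, interpolation gives
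\begin{equation}\label{smooth}
\|R_h\phi\|_t\le Ch^{s-t}\|\phi\|_s\qquad(0\le s\le t\le2).
\end{equation}

For $0<s\le\frac12$ put $n_s=\|v\|_{1-s}$ and $b_s=\|F\|_Y^2+\|\eta\|_0\,n_s$. The constants below do not depend on $s$. Suppose that $n_s<\infty$. For $\xi\in B_*$, the function $v'=\tau_{h\xi}v$ is in $V_0$. A change of variables and \eqref{T1} give
\[
a(v'-v,v'-v)=a(v',v')-a(v,v)-2\langle F,v'-v\rangle\le Ch^{1-s}b_s .
\]
Thus $\|v-R_hv\|_{1/2}^2\le Ch^{1-s}b_s$. By \eqref{smooth}, $h\|R_hv\|_{3/2}\le CK(h,v)$. Taking $\phi=R_hv$ in \eqref{K}, we get for $0<\lambda<1$
\[
K(\lambda h,v)^2\le Ch^{1-s}b_s+C_1\lambda^2K(h,v)^2 .
\]
We fix $\lambda$ with $C_1\lambda\le\frac12$ and iterate, starting from $K(h,v)\le C\|F\|_Y$ for $h\ge\lambda h_0$. The result is $K(h,v)^2\le Ch^{1-s}b_s$ for all $h\le1$. By \eqref{K}, for $s/2<s'\le s$,
\[
n_{s'}^2\le C\int_0^1K(h,v)^2h^{2s'-2}\,dh\le\frac{Cb_s}{2s'-s}.
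\]
Since $n_{1/2}<\infty$, repeated use of this inequality shows that every $n_s$ is finite. The choice $s'=s$, Young's inequality and \eqref{flux} then give
\begin{equation}\label{psis}
\|\psi_F\|_{-s}^2\le C\left(s^{-1}\|f\|_H^2+s^{-2}\|\eta\|_0^2\right).
\end{equation}

Let $\phi\in V$. The smooth function $R_h(\one_{\Gamma_2}\phi)$ vanishes on $\Gamma_1$, so $\psi_F$ annihilates it. By \eqref{T1} and \eqref{smooth},
\begin{align*}
|\langle\psi_F,\phi\rangle|&=|\langle\psi_F,\phi-R_h\phi+R_h(\one_{\Gamma_1}\phi)\rangle|\\
&\le Ch^{-s}\|\psi_F\|_{-s}\left(h^{1/2}\|\phi\|_{1/2}+\|\phi\|_{L^2(\Gamma_1)}\right).
\end{align*}
We take $h=1/\alpha$, $s=1/\log\alpha$ and $\phi=D_\alpha F$. By \eqref{ident} and \eqref{psis},
\[
a_\alpha(D_\alpha F,D_\alpha F)\le\frac C\alpha\left(\log\alpha\,\|f\|_H^2+(\log\alpha)^2\|\eta\|_0^2\right).
\]
The second identity in \eqref{ident} and the Cauchy--Schwarz inequality finish the proof.
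\end{proof}

Fix smooth boundary coordinates, defined near $[0,1]^n$, in which the cube $(0,1)^n$ lies in $\Omega$ and its face $O=(0,1)^{n-1}\times\{0\}$ has closure inside the cap. We shall superpose arrays of thin strips on $O$. Their scaling is the capacitary one, familiar from homogenization \cite{CM}. The scales are selected by the usual discretization of a quasi-concave function \cite{BK}.

\begin{lemma}\label{strips}
Let $\rho$ be a regular order with $\alpha\rho(\alpha)\to\infty$. There is an open set $E\subset O$, with $|O\setminus E|>0$, such that for all large $\alpha$:
\begin{enumerate}
\item[i)] $\int_Ov^2\le C\rho(\alpha)\left(a(v,v)+\alpha\int_Ev^2\right)$ for every $v\in V$.
\item[ii)] There is $0\le v\in V$, whose trace has compact support in $O$, such that $\int_Ov\ge c$ and $a(v,v)+\alpha\int_Ev^2\le C/\rho(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compute in the coordinates, which changes only the constants. The functions $\beta=1/\rho$ and $\vartheta=\beta/\alpha$ are continuous and monotone, with $\beta\to\infty$ and $\vartheta\to0$. We define a sequence $\alpha_k$ and write $\beta_k=\beta(\alpha_k)$, $\vartheta_k=\vartheta(\alpha_k)$. Choose $\alpha_1$ with $\beta_1\ge1$ and $\vartheta_1\le2^{-8}$. Let $\alpha_{k+1}$ be the smallest number for which
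\begin{equation}\label{lac}
\beta_{k+1}\ge4\beta_k\quad\text{and}\quad\vartheta_{k+1}\le\vartheta_k/4 .
\end{equation}
By continuity, at least one of these is an equality.

Divide $(0,1)$ into $N_k=\lceil\beta_k\log(1/\vartheta_k)\rceil$ equal intervals. Let $E_k$ consist of the points of $O$ whose coordinate $x_1$ is at distance less than $\vartheta_k/N_k$ from the midpoint of one of these intervals. Put $E=\bigcup_kE_k$. Then $|E_k|=2\vartheta_k$, so $|E|<|O|$. From now on let $\alpha_k\le\alpha\le\alpha_{k+1}$.

(i) Let $I=(\frac12-\vartheta_j,\frac12+\vartheta_j)$. The Fourier transform shows that the squared norm of $|I|^{-1}\one_I$ in $H^{-1/2}(\R)$ is at most $C\log(1/\vartheta_j)$. For $\phi\in H^1((0,1)^2)$ we apply the trace and Poincar\'e inequalities to $\phi$ minus its mean, and obtain
\[
\int_0^1\phi(t,0)^2dt\le C\log(1/\vartheta_j)\int_{(0,1)^2}|\nabla\phi|^2+\frac C{\vartheta_j}\int_I\phi(t,0)^2dt .
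\]
We rescale this to squares of side $1/N_j$ in the variables $(x_1,x_n)$, add, and integrate in the other variables. For every $j$ this gives
\[
\int_Ov^2\le\frac C{\min(\beta_j,\alpha\vartheta_j)}\left(a(v,v)+\alpha\int_Ev^2\right).
\]
If $\beta_{k+1}=4\beta_k$, then $\alpha\vartheta_k\ge\beta_k\ge\beta(\alpha)/4$, and we take $j=k$. Otherwise $\vartheta_{k+1}=\vartheta_k/4$, so $\beta_{k+1}\ge\alpha\vartheta_{k+1}\ge\beta(\alpha)/4$, and we take $j=k+1$.

(ii) Let $s_j$ be the distance, in the plane $(x_1,x_n)$, to the $N_j$ midpoints on the line $x_n=0$. Put
\[
v_j=\min\left\{1,\frac{2\log^+(N_js_j/\vartheta_j)}{\log(1/\vartheta_j)}\right\}.
\]
Then $v_j=0$ on $E_j$, and the set $O\cap\{v_j<1\}$ has measure $2\sqrt{\vartheta_j}$. The Dirichlet integral of $v_j$ over the cube is at most $CN_j/\log(1/\vartheta_j)\le C\beta_j$.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^{n-1}\times[0,1)$, such that $\int_O\chi\ge\frac12$. Let $v=\min(\chi,v_1,\dots,v_k)$, extended by zero. Then $\int_Ov\ge\frac12-4\sqrt{\vartheta_1}\ge\frac14$. By \eqref{lac},
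\[
a(v,v)+\alpha\int_Ev^2\le C\sum_{j\le k}\beta_j+C\alpha\sum_{j>k}\vartheta_j\le C(\beta_k+\alpha\vartheta_{k+1})\le C\beta(\alpha).\qedhere
\]
\end{proof}

\begin{proposition}\label{example}
Let $\Sigma$ be the cap or all of $\Gamma$, and mark with a superscript $\Sigma$ the objects associated with the choice $\Gamma_1=\Sigma$. Let $\rho$ and $E$ be as in Lemma \ref{strips}. For the open set $\Gamma_1=(\Sigma\setminus\overline O)\cup E$ we have $V_0=V_0^\Sigma$ and, for large $\alpha$,
\[
\delta_\alpha\ge c\rho(\alpha),\qquad \kappa_\alpha\le\kappa_\alpha^\Sigma+C\rho(\alpha),\qquad\kappa^0_\alpha\le\kappa_\alpha^{0,\Sigma}+C\rho(\alpha).
\]
\end{proposition}

\begin{proof}
Letting $\alpha\to\infty$ in Lemma \ref{strips}(i) shows that a function of $V$ which vanishes on $E$ vanishes on $O$. Hence $V_0=V_0^\Sigma$ and $G=G^\Sigma$.

In particular, $y$ is smooth up to $O$ and vanishes there. Since $y\ge y_D$, we have $\psi\ge c_0$ on $O$. With $v$ from Lemma \ref{strips}(ii),
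\[
c\le\langle\psi,v\rangle=a_\alpha(w_\alpha,v)\le C(\delta_\alpha/\rho(\alpha))^{1/2},
\]
which is the lower bound.

For the upper bounds let $F=(f,\eta)\in Y$ and $v=G^\Sigma_\alpha F$. Take $\chi\in C^\infty(\overline\Omega)$ equal to $1$ on $O$, with $\chi|_\Gamma$ supported in $\Sigma$. Then $\chi v$ solves the Robin problem on all of $\Gamma$ with source
\[
(\chi f-2\nabla\chi\cdot\nabla v-v\Delta\chi,\ \chi\eta+v\partial_\nu\chi).
\]
So Lemma \ref{cap}(i) gives
\begin{equation}\label{local}
\alpha\|G_\alpha^\Sigma F\|_{L^2(O)}\le C\|F\|_Y .
\end{equation}
The difference $\zeta=G_\alpha F-v$ satisfies $a_\alpha(\zeta,\zeta)=\alpha\int_{O\setminus E}v\zeta$. By Lemma \ref{strips}(i) and \eqref{local},
\[
\|\zeta\|^2_{L^2(O)}\le C\rho(\alpha)\,a_\alpha(\zeta,\zeta)\le C\rho(\alpha)\|F\|_Y\|\zeta\|_{L^2(O)} .
\]
Since $1/\alpha\le C\rho(\alpha)$, it follows that $\|G_\alpha F\|_{L^2(O)}\le C\rho(\alpha)\|F\|_Y$. For $F'\in Y$, one more use of \eqref{local} gives
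\[
|\langle F',\zeta\rangle|=|a^\Sigma_\alpha(G^\Sigma_\alpha F',\zeta)|=\alpha\left|\int_{O\setminus E}(G_\alpha^\Sigma F')(G_\alpha F)\right|\le C\rho(\alpha)\|F\|_Y\|F'\|_Y .
\]
As $D_\alpha F=D_\alpha^\Sigma F+\zeta$, both upper bounds follow.
\end{proof}

\section{Orders of Convergence of the Optimal Controls when $\alpha\to\infty$}

\subsection{The simultaneous distributed-boundary problem}

\begin{theorem}\label{main}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with connected $C^\infty$ boundary. Let $T,M_1,M_2>0$, and let $\rho$ be a regular order.
\begin{enumerate}
\item[a)] For every genuinely mixed partition and every admissible target,
\[
\liminf_{\alpha\to\infty}\frac{\alpha\,\cE(\alpha;z_d)}{(\log\alpha)^{3/2}}>0 .
\]
The same holds for $\cE^*$.
\item[b)] There is a genuinely mixed partition with $\cE^*\asymp\rho$ if and only if
\begin{equation}\label{threshold}
\liminf_{\alpha\to\infty}\frac{\alpha\rho(\alpha)}{(\log\alpha)^{3/2}}>0 .
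\end{equation}
\item[c)] There is a partition with $V_0=H_0^1(\Omega)$ and $\cE^*\asymp\rho$ if and only if $\alpha\rho(\alpha)\to\infty$.
\end{enumerate}
In (b) and (c), the set $\Gamma_1$ can be chosen open and such that $\cE(\cdot\,;z_d)\asymp\rho$ for every admissible target. In (b) it can also be chosen so that $\Gamma_2$ has interior points and so that, for each target, the optimal state and adjoint state of $P$ do not depend on $\rho$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Part (a) follows from Proposition \ref{reduction}(ii) and Theorem \ref{lower}. It applies to $\cE^*$ because the optimal controls are linear in $z_d$ and admissible targets exist. In particular, \eqref{threshold} is necessary in (b).

\textbf{Step 2.} Suppose that $V_0=H_0^1(\Omega)$, so that $\psi=\psi_D$. We claim that $\alpha\delta_\alpha\to\infty$. Otherwise, along a sequence, $w_\alpha\to0$ in $V$ and $\alpha\one_{\Gamma_1}w_\alpha$ is bounded in $L^2(\Gamma)$. By \eqref{ident}, the latter converges weakly to $\psi_D$. Then $\psi_D=0$ a.e. on $\Gamma_2$, which is impossible since $|\Gamma_2|>0$. By Proposition \ref{reduction}(ii), the condition in (c) is necessary.

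\textbf{Step 3.} For sufficiency we take the partition of Proposition \ref{example}, with $\Sigma$ the cap in (b) and $\Sigma=\Gamma$ in (c). In both cases Lemma \ref{cap} gives $\kappa_\alpha^\Sigma\le C\rho(\alpha)$. For every admissible target, Propositions \ref{reduction} and \ref{example} then yield
\[
c\rho(\alpha)\le\cE(\alpha;z_d)\le\|z_d\|_{\cH}\,\cE^*(\alpha)\le C\rho(\alpha).
\]
In (b), $\Gamma_2$ contains the complement of the cap. Finally, $V_0=V_0^\Sigma$, and every function of this space vanishes on $O$. Hence the system \eqref{opt} for $(u,\omega)$ does not depend on $E$.
\end{proof}

\begin{remark}
Let $\varepsilon:[1,\infty)\to(0,\infty)$ be bounded and tend to zero. Then
\[
\rho(\alpha)=\sup_{s\ge1}\ \min(1,s/\alpha)\left(\varepsilon(s)+s^{-1/2}\right)
\]
is a regular order that satisfies \eqref{threshold} and $\rho\ge\varepsilon$. So the convergence proved in \cite{TBG} can be arbitrarily slow, with the domain, the target and the limit solution all fixed. Part (c) shows that the hypothesis $V_0\ne H_0^1(\Omega)$ cannot be removed from (a).
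\end{remark}

\begin{remark}\label{data}
A lower bound for an individual target needs some hypothesis, since $z_d=0$ gives zero error. With general temperatures $b$ and $v_b$, as in \cite{TBG}, the difference of the optimal controls is an affine function of the target, and its linear part is the one studied here. Let the partition be genuinely mixed, let $z_d$ be admissible for zero temperatures, and let $z\in\cH$ be arbitrary. Then, for any $b$ and $v_b$, the errors for the targets $z$ and $z+z_d$ add up to at least $c(\log\alpha)^{3/2}/\alpha$ for all large $\alpha$.
\end{remark}

\subsection{Comparison with the distributed problem}

We now fix $q=0$ and minimize over $g$ only, which is the problem of \cite{MT}. Let $\overline g$ and $\overline g_\alpha$ be the optimal controls, and put
\[
\cE_1^*(\alpha)=\sup_{\|z_d\|_{\cH}\le1}\|\overline g_\alpha-\overline g\|_{\cH}.
\]
The following theorem shows that the boundary control raises the threshold by exactly the factor $(\log\alpha)^{1/2}$.

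\begin{theorem}
Under the hypotheses of Theorem \ref{main}, every genuinely mixed partition satisfies $\cE_1^*(\alpha)\ge c(\log\alpha)/\alpha$ for large $\alpha$. A regular order $\rho$ satisfies $\cE^*_1\asymp\rho$ for some genuinely mixed partition if and only if
\[
\liminf_{\alpha\to\infty}\frac{\alpha\rho(\alpha)}{\log\alpha}>0 .
\]
\end{theorem}

\begin{proof}
The optimality conditions are \eqref{opt} with $Bv=(v/M_1,0)$. Remark \ref{targets} and Steps 1 and 2 of the proof of Proposition \ref{reduction} apply with this $B$. All sources now lie in $\cH$, and for such sources \eqref{schur} holds with $\kappa^0_\alpha$. Therefore
\[
c\,\delta_\alpha\le\cE^*_1(\alpha)\le C\kappa^0_\alpha .
\]
The lower bound and the necessity of the condition follow from Theorem \ref{lower}. Sufficiency follows from Proposition \ref{example} for the cap and Lemma \ref{cap}(ii).
\end{proof}

\end{document}
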